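# GAMMA KERNEL ESTIMATION OF SQUARE INTEGRABLE MULTIVARIATE DENSITIES AND THE CRITICAL PENALTY FOR CROSS-VALIDATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the product gamma kernel estimator for independent and identically distributed nonnegative data in dimension $d$. The density is only assumed to be square integrable, and the bandwidth vector $b$ ranges over all of $(0,1]^d$. We give a necessary and sufficient condition for the optimal mean integrated squared error to be of order $n^{-4/(d+4)}$, and we prove the classical expansion under this condition alone. Without any smoothness condition, least squares cross-validation is almost surely asymptotically optimal. Nevertheless, the cross-validated estimator has infinite risk for every $n\ge2$ when the support of the density touches the boundary. Adding the penalty $\kappa/(n^2b_1\cdots b_d)$ removes this defect. The resulting risk is asymptotically equal to that of the best bandwidth for every square integrable density if $\kappa>4$, and not for every such density if $0\le\kappa<4$.

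*Key words and phrases.* Asymmetric kernels, mean integrated squared error, saturation, least squares cross-validation, minimal penalty, unbounded densities.

## 1 Introduction

Density estimators with a fixed symmetric kernel are biased near the edge of the support. Classical remedies are the reflection method of Schuster (1985) and the boundary kernels of Müller (1991). For nonnegative data, Chen (2000) uses gamma densities as kernels and derives the mean integrated squared error (MISE) of the resulting estimator.

Bouezmarni and Rombouts (2007) extend this estimator to several variables by means of a product kernel. Their Theorem 1 expands the MISE for twice differentiable densities and gives the rate $n^{-4/(d+4)}$ at a bandwidth that depends on the unknown density. Their Theorem 4 states that least squares cross-validation (LSCV) is almost surely optimal, under an integrability condition, among polynomially many bandwidths that already have the right order. Related expansions are given by Markovich (2014) for dependent data and by Kokonendji and Somé (2018) for associated kernels. Minimax properties over Hölder classes are studied by Bertin and Klutchnikoff (2011) for beta kernels, by Bertin, Genest, Klutchnikoff, and Ouimet (2023) for Dirichlet kernels, and by Ouimet (2026) for univariate gamma kernels. The last paper lists data-driven bandwidths and oracle inequalities as directions for further work.

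For convolution kernels, Stone (1984) proves the almost sure optimality of LSCV when the density and its one-dimensional marginals are bounded. Marron and Härdle (1986) and Marron (1987) treat more general linear estimators. Lerasle, Magalhães, and Reynaud-Bouret (2016) obtain oracle inequalities with leading constant close to one for bounded densities and finite families of symmetric kernels of height $O(n)$. On bounded domains, Bertin and Klutchnikoff (2014) and Bertin, El Kolei, and Klutchnikoff (2019) obtain adaptive rates by Lepski-type rules. The product gamma kernel is not symmetric, and at the optimal bandwidth its height is of order $n^{2d/(d+4)}$, which exceeds $n$ when $d>4$.

This paper strengthens both theorems of Bouezmarni and Rombouts (2007) for the gamma kernel, assuming only that the density is square integrable. First, we find the exact condition under which their rate and constant are valid. Second, we show that the integrated squared error is almost surely equivalent to the MISE along all bandwidth sequences with $n^2b_1\cdots b_d\to\infty$, and that LSCV over all of $(0,1]^d$ is almost surely optimal. Third, we give a data-driven bandwidth whose actual risk is equivalent to the optimal MISE. LSCV itself fails in this respect, because two observations near the boundary can take control of the criterion. We determine the critical constant of the penalty that prevents this. It is a minimal penalty in the spirit of Birgé and Massart (2007), but at the optimal bandwidth it is negligible compared with the variance. To our knowledge, the results on bandwidth selection are new even for $d=1$.

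Section 2 defines the estimator and Section 3 gives its convergence properties. Bandwidth selection is treated in Section 4, and the finite sample risk of LSCV in Section 5. Section 6 lists some open questions. All proofs are in the Appendix.

## 2 Nonparametric estimator

Let $X_1,X_2,\dots$ be independent random vectors with density $f$ on $S=(0,\infty)^d$. For a vector $x$ we write $[x]=x_1\cdots x_d$ and $|x|=\sum_j|x_j|$. The norm and inner product of $L^2=L^2(S)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. With $k(x,t)=t^xe^{-t}/\Gamma(x+1)$, the estimator is

$$
\hat f_b(x)=\frac1n\sum_{i=1}^nK_b(x,X_i),\qquad K_b(x,t)=\prod_{j=1}^d\frac1{b_j}\,k\Big(\frac{x_j}{b_j},\frac{t_j}{b_j}\Big).\tag{1}
$$

The bandwidth $b$ ranges over $H=(0,1]^d$. By rescaling the data, the upper limit 1 can be replaced by any positive constant. We put

$$
ISE(b)=\|\hat f_b-f\|^2,\qquad MISE(b)=E\,ISE(b),\qquad \delta(b)=\delta_n(b)=n^{-1}[b]^{-1/2}.
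$$

We denote by $b^*=b_n^*$ a minimizer of the MISE over $H$, and by $M_n=MISE(b^*)$ the minimum.

## 3 Convergence properties

The bias and the variance are described by

$$
B_jf=\tfrac12\,\partial_j^2(x_jf)=\partial_jf+\tfrac12x_j\partial_j^2f,\qquad V(x)=(2\sqrt\pi)^{-d}f(x)[x]^{-1/2},
$$

where derivatives are taken in the sense of distributions on the open set $S$.

**Assumptions on the density**

**A1.** $f\in L^2$.

**A2.** $B_jf\in L^2$ for $j=1,\dots,d$.

Without A1, the integrated squared error is infinite for every bandwidth. The first result shows that A2 is the exact condition for the classical rate.

**Theorem 1. Mean integrated squared error**

*Under A1, $n^{4/(d+4)}M_n$ converges to a limit $\Psi(f)\in(0,\infty]$, which is finite if and only if A2 holds. In that case $\int V<\infty$ and, as $b\to0$, uniformly in $n$,*

$$
MISE(b)=\Big\|\sum_jb_jB_jf\Big\|^2+\delta(b)\int V+o\big(|b|^2+\delta(b)\big).\tag{2}
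$$

*The limit is then*

$$
\Psi(f)=\min_{c\in S}\Big\{\Big\|\sum_jc_jB_jf\Big\|^2+[c]^{-1/2}\int V\Big\}.\tag{3}
$$

No condition on mixed derivatives, boundary values or negative moments is needed. Since $\Psi(f)>0$, cancellation between the biases of different coordinates never improves the rate.

**Remark 1.** A product of gamma densities with common shape parameter $\alpha$ is infinitely differentiable on $S$. It satisfies A1 when $\alpha>1/2$, but A2 only when $\alpha=1$ or $\alpha>3/2$. The unbounded Weibull density in Model D of Bouezmarni and Rombouts (2007) also satisfies A1 and not A2. The results below cover these densities.

The next theorem passes from the mean of the error to the error itself.

**Theorem 2. Almost sure behavior of the integrated squared error**

*Assume A1.*

*(a) With probability one, $ISE(b_n)/MISE(b_n)\to1$ simultaneously for all sequences $b_n\in H$ with $\delta_n(b_n)\to0$, and $\inf_H ISE/M_n\to1$.*

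*(b) $\sup_{b\in H}|ISE(b)/MISE(b)-1|\to0$ almost surely if and only if $\int V<\infty$.*

## 4 Bandwidth Selection

For $\kappa\ge0$, let $\hat b_\kappa$ be any measurable minimizer over $H$ of

$$
CV_\kappa(b)=\|\hat f_b\|^2-\frac2{n^2}\sum_{i\ne j}K_b(X_i,X_j)+\frac{\kappa}{n^2b_1\cdots b_d}.\tag{4}
$$

A minimizer exists almost surely. Indeed, if no coordinate has ties, the double sum is bounded on $H$, while $\|\hat f_b\|\to\infty$ as $[b]\to0$. For $\kappa=0$, (4) is the LSCV criterion of Bouezmarni and Rombouts (2007).

**Theorem 3. Almost sure optimality**

*Under A1, for every $\kappa\ge0$,*

$$
\frac{MISE(\hat b_\kappa)}{M_n}\to1,\qquad \frac{ISE(\hat b_\kappa)}{M_n}\to1,\qquad\frac{ISE(\hat b_\kappa)}{\inf_H ISE}\to1\qquad\text{almost surely.}
$$

Here $MISE(\hat b_\kappa)$ is a deterministic function evaluated at a random point. The mean integrated squared error of the estimator that is actually computed is $E\,ISE(\hat b_\kappa)$, and its behavior depends on $\kappa$.

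**Theorem 4. Risk optimality and the critical penalty**

*(a) If $\kappa>4$, then $E\,ISE(\hat b_\kappa)/M_n\to1$ for every density satisfying A1.*

*(b) If $0\le\kappa<4$, then in every dimension there is a density satisfying A1 for which $\limsup_n E\,ISE(\hat b_\kappa)/M_n>1$.*

Combining Theorems 1, 3 and 4 gives a version of Theorem 1 that requires no knowledge of $f$.

**Corollary 1.** *Under A1 and for $\kappa>4$, $n^{4/(d+4)}ISE(\hat b_\kappa)\to\Psi(f)$ almost surely, and $n^{4/(d+4)}E\,ISE(\hat b_\kappa)\to\Psi(f)$.*

## 5 Finite sample properties

The density constructed for Theorem 4(b) is irregular near the origin. Without a penalty, the failure is much more severe and also occurs for regular densities, such as products of exponential densities.

**Proposition 1. Infinite risk of LSCV**

*Assume A1 and that $P([X_1]<u)>0$ for every $u>0$. Then $E\,ISE(\hat b_0)=\infty$ for every $n\ge2$.*

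The condition holds whenever the support of $f$ meets the boundary of $S$. There is no conflict with Theorem 3, since the infinite mean comes from rare samples in which two observations are close to the boundary and much closer still to each other.

## 6 Conclusion

For the product gamma kernel, the optimal MISE over $(0,1]^d$ is attained from the data, almost surely and in mean, at every square integrable density. It suffices to minimize (4) with $\kappa=5$, for example. The rate is $n^{-4/(d+4)}$ exactly under A2. Our limits are for a fixed density, and we do not settle the case $\kappa=4$. The critical penalties for beta and modified gamma kernels also remain to be found.

## Appendix

Throughout, $C$ and $c$ are positive constants that depend only on $d$ and $f$, unless stated otherwise. A kernel and its integral operator have the same name, so that $E\hat f_b=K_bf$. We write $P$ for the law of $X_1$, $P_n$ for the empirical measure, and $\beta(b)=\|K_bf-f\|$.

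### Properties of the kernel

We have $k(x,t)=a(x)e^{-J(x,t)}$, where

$$
a(x)=\frac{x^xe^{-x}}{\Gamma(x+1)}\le1,\qquad J(x,t)=t-x-x\log\frac tx\ge(\sqrt t-\sqrt x)^2,\tag{5}
$$

and $a(x)\sim(2\pi x)^{-1/2}$ as $x\to\infty$. Applying $b\,\partial/\partial b$ to $b^{-1}k(x/b,t/b)$ replaces $k$ by
$$\dot k=k\{J-1+x(\psi(x+1)-\log x)\},$$
where $\psi$ is the digamma function. Since $\log x<\psi(x+1)<\log(x+1)$, we have $|\dot k|\le(1+J)k$. Also $1+x+t\le C(1+x)\{1+(\sqrt x-\sqrt t)^2\}$. Hence
$$k+|\dot k|\le C(1+x+t)^{-1/2}e^{-(\sqrt x-\sqrt t)^2/2}.$$

Let $w(x,t)=(1+x+t)^{-1/2}e^{-(\sqrt x-\sqrt t)^2/8}$, and define $W_b$ from $w$ as $K_b$ is defined from $k$. Let $G_b(t,t')=\int K_b(x,t)K_b(x,t')dx$, the kernel of $K_b^*K_b$. For $\alpha\in\{0,1\}^d$ put $D^\alpha=\prod_j(b_j\partial/\partial b_j)^{\alpha_j}$. The last display and the inequality $(\sqrt x-\sqrt t)^2+(\sqrt x-\sqrt{t'})^2\ge(\sqrt t-\sqrt{t'})^2/2$ give

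$$
|D^\alpha K_b|+|D^\alpha G_b|\le CW_b,\qquad W_b(x,t)\le[b]^{-1/2}[b+x+t]^{-1/2}.\tag{6}
$$

The substitution $t=u^2$ gives

$$
\int w(x,t)(1+|\sqrt x-\sqrt t|)\,dt\le C,\qquad\int w(x,t)t^{-1/2}dt\le C(1+x)^{-1/2}.\tag{7}
$$

By Schur's test, the operators $W_b$ are uniformly bounded on $L^2$.

The function $w(x,\cdot)$ has a unimodal majorant with mode $x$ and bounded integral, obtained by dropping $t$ from the first factor. Hence $W_bf\le Cf^\#$ for all $b$, where $f^\#$ results from applying the uncentered Hardy–Littlewood maximal operator in each variable in turn. We have $Pf^\#\le C\|f\|^2$. All constants so far depend only on $d$.

Put $v_b(t)=G_b(t,t)=\prod_jb_j^{-1}v(t_j/b_j)$, where $v(u)=\int k(x,u)^2dx$. The function $v$ is positive and continuous. By (5) and dominated convergence, $v(0+)=0$ and $v(u)\sim(4\pi u)^{-1/2}$ at infinity. Thus $[b]^{1/2}v_b(t)$ extends to a positive continuous function on $[0,1]^d\times S$, and

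$$
[b]^{1/2}v_b(t)\le C[t]^{-1/2},\qquad\lim_{b\to0}[b]^{1/2}v_b(t)=(4\pi)^{-d/2}[t]^{-1/2}.\tag{8}
$$

In particular, $[b]^{1/2}v_b$ is bounded below on compact subsets of $S$, uniformly in $b\in H$.

We use Ramanujan's identity (Hardy, 1940, Chapter XI): for $u>0$,

$$
\int_0^\infty\frac{u^x\,dx}{\Gamma(x+1)}=e^u-\mathcal N(u),\qquad\mathcal N(u)=\int_0^\infty\frac{e^{-uy}\,dy}{y(\pi^2+\log^2y)}.\tag{9}
$$

Here $\mathcal N(0)=1$, so $|u\mathcal N'(u)|\le1$. The identity shows that $\int k(x,t)dx\le1$. Since $\int k(x,t)dt=1$, both $K_b$ and $K_b^*$ are contractions on $L^1$, $L^2$ and $L^\infty$.

Finally, the powers of $K_b$ satisfy

$$
\|K_b^mg\|_\infty\le Cm^{-1/4}[b]^{-1/2}\|g\|,\qquad m\ge1.\tag{10}
$$

To see this, take $d=b=1$ and $e_\lambda(x)=e^{-\lambda x}$. Then $K_1e_\lambda=(1+\lambda)^{-1}e_{\log(1+\lambda)}$. Since $\log(1+\lambda)\ge\lambda/(1+\lambda)$, induction gives $K_1^me_\lambda\le(1+m\lambda)^{-1}$. Now $k(y,t)\le Cy^{-1/2}=C'\int_0^\infty\lambda^{-1/2}e_\lambda(y)d\lambda$, so the kernel of $K_1^{m+1}$ is at most $Cm^{-1/2}$. This kernel is a probability density in $t$. Scaling, taking products and the Cauchy–Schwarz inequality give (10).

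### Proof of Theorem 1

The starting point is

$$
MISE(b)=\beta(b)^2+n^{-1}Pv_b-n^{-1}\|K_bf\|^2,\qquad n^{-1}Pv_b\ge c\,\delta(b).\tag{11}
$$

**Step 1. On $H$, $\beta(b)\to0$ if and only if $b\to0$.** In dimension one, let $T_b$ be Markov kernels with $T_b\le CW_b$. If $g$ is smooth with compact support $A\subset(0,\infty)$, then $|g(t)-g(x)|\le C_g|\sqrt t-\sqrt x|(1_A(t)+1_A(x))$. By (7) and Schur's test, $\|T_bg-g\|=O(\sqrt b)$. Hence $T_b\to I$ strongly.

This applies to $K_b$. So, in any dimension, $b\mapsto K_b$ extends to a strongly continuous map on $[0,1]^d$, a factor with $b_j=0$ being the identity. By (10) and $\|h\|^2\le\|h\|_1\|h\|_\infty$, the powers of any other factor tend strongly to zero. Therefore $K_bf\ne f$ for $b\neq0$, and the claim follows by compactness.

**Step 2. Under A2, $K_bf-f=\sum_jb_jB_jf+o(|b|)$ in $L^2$.** Take $d=b=1$ and $g(x)=xf(x)$. Let $Y$ be a gamma variable with shape $x$ and scale 1. Taylor's formula gives

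$$
K_1f(x)-f(x)=x^{-1}\{Eg(Y)-g(x)\}=\int\tau(x,t)B_1f(t)\,dt,
$$

where $\tau(x,t)$ equals $2x^{-1}E(Y-t)_+$ for $t\ge x$ and $2x^{-1}E(t-Y)_+$ for $t<x$. Since $\operatorname{Var}Y=x$, $\tau$ is a Markov kernel.

By Chernoff's bound, the tail of $Y$ beyond $y$, on either side of $x$, is at most $e^{-J(x,y)}$. Integration gives $\tau\le Cx^{-1/2}e^{-(\sqrt x-\sqrt t)^2/2}$ for $x\ge1$. For $x<1$ we have $\tau\le2$ if $t<x$, and $\tau\le2\int_t^\infty k(x,y)dy\le Ce^{-t/2}$ otherwise. Thus $\tau\le Cw$.

By scaling, $K_bf-f=bT_bB_1f$ with $T_b$ as in Step 1. For general $d$, let $K^{(j)}$ be the factor of $K_b$ acting on $x_j$. The claim follows from $K_b-I=\sum_jK^{(1)}\cdots K^{(j-1)}(K^{(j)}-I)$.

**Step 3. A2 implies $\int V<\infty$.** On almost every line in direction $j$, the function $g=x_jf$ is $C^1$ up to zero, and $g(0)=0$ because $f\in L^2$. Thus $\partial_jf=x_j^{-2}\int_0^{x_j}tg''(t)dt$, which is in $L^2$ by Hardy's inequality. Consequently $\int_{x_j\le u}f^2\le2u\|f\|\|\partial_jf\|$.

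Consider a rectangle $\prod_j[y_j,2y_j]$ where the $y_j$ are integer powers of 2. Put $2^{-m}=\min(1,y_1,\dots,y_d)$ and $2^l=\max(1,y_1,\dots,y_d)$. The probability of the rectangle is at most $\min(1,C[y]^{1/2}2^{-m/2})$, and $[y]\ge2^{l-dm}$. Its contribution to $\int V$ is therefore at most
$$C\min(2^{-(l-dm)/2},2^{-m/2})\le C2^{-\max(l,m)/(2d+2)}.$$
At most $(2i+1)^d$ rectangles have $\max(l,m)=i$, so the sum is finite.

Steps 2 and 3, together with (8), (11) and dominated convergence, prove (2).

**Step 4. Under A1, $\liminf_{b\to0}\beta(b)/|b|>0$. If $\beta(b)=O(\min_jb_j)$ along a sequence $b\to0$, then A2 holds.** We adapt the weak compactness argument of saturation theory; see Butzer and Nessel (1971). Let $\mathcal E$ be the real span of the functions $e^{-\lambda\cdot x}$, $\lambda\in S$. For a vector $c\in[0,\infty)^d$, put $\mathcal B_c=\sum_jc_jB_j$.

Write $B_j=A_j+\frac12\partial_j$ with $A_j=\frac12\partial_jx_j\partial_j$. For $g\in\mathcal E$ and $i\ne j$, integration by parts gives

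$$
\langle B_jg,g\rangle\le0,\qquad \|B_jg\|^2=\tfrac12\|\partial_jg\|^2+\tfrac14\|x_j\partial_j^2g\|^2,
$$
$$
\langle A_ig,A_jg\rangle=\tfrac14\int x_ix_j(\partial_i\partial_jg)^2,\qquad\langle\partial_ig,A_jg\rangle=\tfrac14\int_{x_i=0}x_j(\partial_jg)^2.
$$

Hence $\langle B_ig,B_jg\rangle\ge\frac14\langle\partial_ig,\partial_jg\rangle$. Dropping the term $\frac14\|\sum_jc_j\partial_jg\|^2$, we obtain

$$
\|\mathcal B_cg\|^2\ge\sum_jc_j^2\big(\|B_jg\|^2-\tfrac14\|\partial_jg\|^2\big)\ge\tfrac12\sum_jc_j^2\|B_jg\|^2\ge\tfrac14\sum_jc_j^2\|\partial_jg\|^2.\tag{12}
$$

Next, both $(I-\mathcal B_c)\mathcal E$ and $[x]\cdot(I-\mathcal B_c)\mathcal E$ are dense in $L^2$. Indeed, the functions
$$u_\theta(x)=\prod_j(1+c_j\lambda_j\theta/2)^{-2}\exp\{-\lambda_jx_j/(1+c_j\lambda_j\theta/2)\},\qquad\theta\ge0,$$
belong to $\mathcal E$ and satisfy $\partial_\theta u_\theta=\mathcal B_cu_\theta$. Both $u_\theta$ and $[x]u_\theta$ are bounded in $L^2$. If $h$ is orthogonal to the first space, then $F(\theta)=\langle h,u_\theta\rangle$ is bounded and $F'=F$. So $F(0)=0$ for all $\lambda$, and $h=0$ by uniqueness of Laplace transforms. For the second space, use $\langle h,[x]u_\theta\rangle$.

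In dimension one, compute $K_b^*e_\lambda$ from (9) and differentiate in $\lambda$. With $u=te^{-\lambda b}/b$, this gives
$$K_b^*(xe_\lambda)(t)=te^{-\lambda b}\exp\{-t(1-e^{-\lambda b})/b\}-be^{-t/b}u\mathcal N'(u).$$
The last term has norm $O(b^{3/2})$. Expanding the first term and taking products, we get $K_b^*([x]e)-[x]e=[x]\mathcal B_be+o(|b|)$ in $L^2$ for each $e\in\mathcal E$.

Suppose now that $\beta(b)=O(|b|)$ along a sequence $b\to0$. Along a subsequence, $b/|b|\to c\neq0$ and $(K_bf-f)/|b|$ converges weakly to some $h\in L^2$. Then

$$
\langle f,[x]\cdot(I-\mathcal B_c)e\rangle=\langle f-h,[x]e\rangle,\qquad e\in\mathcal E.\tag{13}
$$

Choose $g_m\in\mathcal E$ with $(I-\mathcal B_c)g_m\to f-h$. Since $\|(I-\mathcal B_c)g\|\ge\|g\|$ on $\mathcal E$, the $g_m$ converge in $L^2$. The operator $\mathcal B_c$ is symmetric on $\mathcal E$ for the weight $[x]$, so (13) also holds with $\lim g_m$ in place of $f$ on the left. By density, $g_m\to f$, and hence $\mathcal B_cg_m\to h$.

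For each $j$ with $c_j>0$, (12) now shows that $B_jg_m$ is a Cauchy sequence, that $B_jf\in L^2$, and that $c_j\|\partial_jf\|\le2\|h\|$. A density cannot be constant in $x_j$, so $h\ne0$. This excludes $\beta(b)=o(|b|)$ along any sequence. If $\beta(b)=O(\min_jb_j)$, it follows that $|b|=O(\min_jb_j)$. Then all the $c_j$ are positive, and A2 holds.

**Step 5. The limit.** Let $h_n=n^{-2/(d+4)}$, and suppose that $M_n=O(h_n^2)$ along a subsequence. By (11), $\beta(b^*)^2+\delta(b^*)=O(h_n^2)$. Steps 1 and 4 give $|b^*|=O(h_n)$, and the bound on $\delta(b^*)$ gives $[b^*]\ge ch_n^d$. So $b^*/h_n$ stays in a compact subset of $S$, and A2 holds by Step 4. Thus the limit is infinite if A2 fails.

If A2 holds, (2) gives $M_n=O(h_n^2)$ along the whole sequence. The same compactness and (2) then give (3), the minimum being attained at any limit point of $b^*/h_n$. ■

### Proof of Theorem 2

We first introduce a substitute for boundedness of $f$. Let $\Phi_b$ be the set of products $\varphi(t)=\prod_j\varphi_j(t_j)$ with $0\le\varphi_j\le1/b_j$ and $\int\varphi_j\le1$. For $g\in L^2$ put

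$$
Q_g(b)=\sup_{\varphi\in\Phi_b}|\langle g,\varphi\rangle|,\qquad\varepsilon_g(b)=[b]^{1/2}Q_g(b)\le\|g\|.
$$

We omit the subscript when $g=f$, and we put $s(b)=s_n(b)=Q(b)/n=\varepsilon(b)\delta(b)$. The functions $K_bf$, $K_b^*f$ and $G_bf$ are bounded by $Q(b)$, and $W_bf\le CQ(b)$. For $L\ge1$, the corner $S(Lb)=\prod_j(0,Lb_j]$ has probability at most $L^d[b]Q(b)$.

The letter $z$ denotes a point of $\{1,\frac12,\frac14,\dots\}^d$, and $H_z=\prod_j(z_j/2,z_j]$. In each coordinate, $Q(b)$ is nonincreasing and $[b]Q(b)$ is nondecreasing. Thus $Q$, $\varepsilon$, $\delta$ and $s$ vary by at most a constant factor on $H_z$. Also $W_b\le CW_z$ for $b\in H_z$.

**Lemma 1.** *Let $\zeta=1/(4d+2)$. For $g\in L^2$, $b,b'\in H$ and $\eta>0$:*

*(a) $\sum_z\varepsilon_g(z)^2\le C\|g\|^2$.*

*(b) $\varepsilon(b)\le C\beta(b)^{1/5}$ and $Q(b)\le Q(b')+[b]^{-1/2}\beta(b')$.*

*(c) $\sum_{z:\,\delta(z)\ge\eta}\varepsilon(z)^2\le C\{\beta(b')^2+\delta(b')/\eta\}$.*

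*(d) $[b]\,EW_b(X_1,X_2)^2+[b]^{3/2}EW_b(X_1,X_1)^2\le C\varepsilon(b)^{2\zeta}$.*

*(e) The numbers $\gamma_z=[z]^{1/2}EW_z(X_1,X_2)^{3/2}$ have a finite sum.*

*Proof.* (a) For any choice of $\varphi_z\in\Phi_z$, the Gram matrix of the functions $[z]^{1/2}\varphi_z$ has nonnegative entries at most $\prod_j\{\min(z_j,z_j')/\max(z_j,z_j')\}^{1/2}$. Its row sums are bounded, hence so is its operator norm. This gives $\sum_z[z]\langle g,\varphi_z\rangle^2\le C\|g\|^2$.

(b) The first inequality is of Nash type. We derive it from the decay of the iterates, as is done for semigroups by Carlen, Kusuoka, and Stroock (1987). Since $\|f-K_b^mf\|\le m\beta(b)$, (10) gives $\varepsilon(b)\le Cm^{-1/4}+m\beta(b)$. Take $m=\lceil\beta(b)^{-4/5}\rceil$. For the second inequality, write $f=K_{b'}f+(f-K_{b'}f)$.

(c) Use the same decomposition, and apply (a) to $f-K_{b'}f$. Let $b'\in H_{z'}$, and let $\vee$ denote the coordinatewise maximum. Since $K_{b'}^*\Phi_z\subset\Phi_{z\vee b'}$, for $\delta(z)\ge\eta$ we have

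$$
\varepsilon_{K_{b'}f}(z)^2\le C\frac{[z]}{[z\vee z']}\,\varepsilon(z\vee z')^2\le C\frac{\delta(b')}{\eta}\Big(\frac{[z]}{[z\vee z']}\Big)^{1/2}\varepsilon(z\vee z')^2.
$$

Sum first over the $z$ with a given value of $z\vee z'$, which is a geometric sum, and then use (a).

(d) We have $[b]W_b(x,t)\le1$, and $[b]W_b(x,t)\le L^{-1/2}$ if $x\notin S(Lb)$. So the first term is at most $C(L^d\varepsilon^2+L^{-1/2})$. The second is at most $[b]^{-1/2}\int f\prod_j(1+x_j/b_j)^{-1}\le L^d\varepsilon+CL^{-1/2}$, by the Cauchy–Schwarz inequality outside $S(Lb)$. Take $L=(\|f\|/\varepsilon)^{2/(2d+1)}$.

(e) The sum is the quadratic form at $f$ of the $d$-fold tensor power of the symmetric kernel $\Theta(x,t)=\sum_{i\ge0}2^iw(2^ix,2^it)^{3/2}$. By (7),
$$\int\Theta(x,t)t^{-1/2}dt\le C\sum_i2^{i/2}(1+2^ix)^{-3/4}\le Cx^{-1/2}.$$
Schur's test shows that $\Theta$ is bounded on $L^2$. ■

By (a), the set $\{\varepsilon>\eta\}$ meets only finitely many boxes $H_z$. On this set $s=O(1/n)$, and $\beta$ is bounded below by (b). Elsewhere $s\le\eta\delta$. Using (11) and $\|K_bf\|^2\le Q(b)$, we conclude that, uniformly on $H$ and for large $n$,

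$$
s=o(\beta^2+\delta),\qquad MISE\ge c(\beta^2+\delta).\tag{14}
$$

Step 1 above gives $M_n\to0$. In particular, $s(b^*)+\delta(b^*)^2=o(M_n)$.

We use three standard inequalities for independent centered variables $\xi_i$.

- In a separable Hilbert space and for $q\ge2$, $E\|\sum\xi_i\|^q\le C_q\{(\sum E\|\xi_i\|^2)^{q/2}+\sum E\|\xi_i\|^q\}$ (Rosenthal's inequality; see Pinelis, 1994).
- For real variables with $|\xi_i|\le A$ and $\sum E\xi_i^2\le\sigma^2$, $P(|\sum\xi_i|>y)\le2\{e\sigma^2/(Ay)\}^{y/A}$ (Bennett, 1962).
- For real variables, $E|\sum\xi_i|^{3/2}\le2\sum E|\xi_i|^{3/2}$ (von Bahr and Esseen, 1965).

The next lemma is a variant of the moment bounds of Giné, Latała, and Zinn (2000), and is likewise proved by decoupling and conditioning.

**Lemma 2.** *Let $q\ge2$.*

*(a) Under the conditions of Bennett's inequality, $E(|\sum\xi_i|-2qA)_+^q\le C_q\sigma^q$.*

*(b) Let $|h|\le A$ and $Eh(x,X_1)=Eh(X_1,x)=0$ for all $x$. Suppose that $n^2Eh(X_1,X_2)^2$, $nEh(x,X_1)^2$ and $nEh(X_1,x)^2$ are at most $\sigma^2$ for all $x$. Then*
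$$E\Big(\Big|\sum_{i\ne j\le n}h(X_i,X_j)\Big|-C_qA\Big)_+^q\le C_q\sigma^q.$$

*Proof.* (a) If $\sigma\ge A$, use Rosenthal's inequality. Otherwise Bennett's inequality gives $P(|\sum\xi_i|>2qA+u)\le2(e\sigma/u)^{2q}$ for $u\ge e\sigma$, and we integrate.

(b) The sum is four times the average, over all subsets $\mathcal I$ of $\{1,\dots,n\}$, of $\sum_{i\in\mathcal I}g(X_i)$, where $g(x)=\sum_{j\notin\mathcal I}h(x,X_j)$. By convexity we may fix $\mathcal I$. Let $g_1$ be $g$ truncated at $\pm2qA$, let $g_2=g-g_1$, and put $T^2=nPg^2$. Note that $Pg=0$. Given $(X_j)_{j\notin\mathcal I}$, apply (a) to $g_1-Pg_1$ and Rosenthal's inequality to $g_2-Pg_2$. This gives
$$E\Big(\Big|\sum_{i\in\mathcal I}g(X_i)\Big|-8q^2A\Big)_+^q\le C_qE(T^q+nP|g_2|^q).$$
Rosenthal's inequality in $L^2(nP)$ gives $ET^q\le C_q\sigma^q$. By (a), $E|g_2(x)|^q\le C_q\sigma^{q-2}nEh(x,X_1)^2$, so the other term is also at most $C_q\sigma^q$. ■

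For a kernel $F$, let
$$\bar F(x,t)=F(x,t)-EF(x,X_1)-EF(X_1,t)+EF(X_1,X_2),\qquad U_n(F)=n^{-2}\sum_{i\ne j}\bar F(X_i,X_j).$$
Fix $L\ge1$. For $b\in H_z$, let $K_b^L$ equal zero on $S(Lz)\times S(Lz)$ and $K_b$ elsewhere. With $\Delta_n=P_n-P$, define the following functions of $b$:

$$
Z_0=U_n(K_b^L),\qquad Z_1=U_n(K_b),\qquad Z_2=U_n(G_b),
$$
$$
Z_3=n^{-1}\Delta_nv_b,\qquad Z_4=\Delta_nK_b^*(K_bf-f),\qquad Z_5=\Delta_nK_bf.
$$

Expanding the square gives

$$
ISE-MISE=Z_2+Z_3+2Z_4-2n^{-1}\Delta_nG_bf,\tag{15}
$$

and the last term is at most $2s$ in absolute value. The terms $Z_0$, $Z_1$ and $Z_5$ are needed for Theorems 3 and 4. Put $R_n=\beta^2+\delta_n+\delta_n^2$ and

$$
Y_n(b)=(|Z_0|-C_0L^{-1/2}\delta^2)_++\sum_{i=1}^3(|Z_i|-C_0\delta^2)_++|Z_4|+|Z_5(b)-Z_5(b^*)|.
$$

**Lemma 3.** *There is a constant $C_0$, depending only on $d$, such that:*

*(a) $\sup_HY_n/(R_n+M_n)\to0$ almost surely.*

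*(b) $E\sup_H(Y_n-\eta R_n)_+=o(M_n)$ for every $\eta>0$.*

*Proof.* Let $N\ge2$ and $r>0$ be integer powers of 2. Let $\Omega_N(r)$ be the supremum of $Y_n(b)$, with $b^*$ replaced by $b'$, over $N/2<n\le N$ and $b,b'\in\{R_N\le r\}$. It is zero if this set is empty. With $q=(5d+5)/\zeta$, we first show that

$$
E\{\Omega_N(r)/r\}^q\le C\sum_{z:\ H_z\cap\{R_N\le r\}\ne\emptyset}\{s_N(z)/r\}^5.\tag{16}
$$

Choose $b^\circ\in\{R_N\le r\}$ at which $Q$ is at most twice its infimum over that set. By the triangle inequality, it suffices to treat $b'=b^\circ$.

Fix one $z$ in the sum. Write $\delta,\varepsilon,s$ for the values at $z$ and $N$, and put $u=s/r$. Then $\delta\le\min(r,\sqrt r)$, and Lemma 1(b) gives

$$
u\le\varepsilon\le C\min(1,r^{1/10}).\tag{17}
$$

Let $\ell=\min(1,\sqrt r)$. In the coordinates $\log b_j$, divide $H_z$ into at most $C\ell^{-d}\le Cu^{-5d}$ cubes of side at most $\ell$, and keep those that meet $\{R_N\le r\}$. By (6), $\beta\le C\sqrt r$ on these cubes. The fundamental theorem of calculus in each variable gives, for a smooth function $Z$ on such a cube,

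$$
\sup|Z|\le\sum_{\alpha\in\{0,1\}^d}\ell^{|\alpha|}\operatorname{average}|D^\alpha Z|.\tag{18}
$$

We now bound the terms on the right at a fixed $b$ and at $n=N$.

For $D^\alpha Z_1$ and $D^\alpha Z_2$, by (6) and Lemma 1(d), Lemma 2(b) applies with $A=C\delta^2$ and $\sigma^2=C(\delta^2\varepsilon^{2\zeta}+\delta^2s)$. For $D^\alpha Z_0$ it applies with the same $\sigma$ and $A=CL^{-1/2}\delta^2$. For $D^\alpha Z_3$, Lemma 2(a) applies with $A=C\delta^2$ and $\sigma^2=C\delta^3\varepsilon^{2\zeta}$. The constants in $A$ depend only on $d$. Since $\varepsilon=s/\delta$ and $\delta\le\min(r,\sqrt r)$, we have $\sigma\le Cru^\zeta$ in every case.

The linear terms have the form $\Delta_N\phi$, where $\phi$ is $\ell^{|\alpha|}D^\alpha(G_bf-K_b^*f)$ or $\ell^{|\alpha|}D^\alpha(K_bf-K_{b^\circ}f)$. In both cases $\|\phi\|\le C\sqrt r$ and, by the choice of $b^\circ$, $\|\phi\|_\infty\le CQ(z)$. Writing $f=K_bf+(f-K_bf)$, we find
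$$P\phi^2\le\|K_bf\|_\infty\|\phi\|^2+\beta(b)\|\phi\|\|\phi\|_\infty\le CQ(z)r.$$
By Rosenthal's inequality, the $L^q$ norm of $\Delta_N\phi$ is at most $C(\sqrt{sr}+s)\le Cru^\zeta$.

Before normalization, all these sums are martingales in $n$. Doob's inequality, applied to the convex functions $(|\cdot|-\text{constant})_+$ of them, extends the bounds to the maximum over $N/2<n\le N$. For $C_0$ large enough, (18) then shows that each cube contributes at most $Cu^{\zeta q}=Cu^{5d+5}$ to the left side of (16). Summing over the cubes proves (16).

(a) Sum (16) over all $r$ and $N$. A given $z$ occurs only when $r\ge c(\varepsilon^{10}+\delta+\delta^2)$, and $\delta=\delta_N(z)$ runs through a geometric sequence. So the total contribution of $z$ is at most

$$
C\sum_N\Big(\frac{\varepsilon\,\delta_N(z)}{\varepsilon^{10}+\delta_N(z)+\delta_N(z)^2}\Big)^5\le C\varepsilon^5(1+|\log\varepsilon|)\le C\varepsilon(z)^2.
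$$

By Lemma 1(a) the whole sum is finite. Therefore $\sup_r\Omega_N(r)/r\to0$ almost surely.

By (14), $R_n(b^*)\le C_1M_n$ for large $n$, with some $C_1\ge1$. Given $b$, take the least $r\ge C_1\{R_n(b)+M_n\}$. Then $Y_n(b)\le\Omega_N(r)$, which proves (a).

(b) Lemma 1(b) with $b'=b^*$ gives $u\le s(b^*)/r+\sqrt{M_n}\min(1,r^{-1/2})$. Also $\sum_zu^2\le C$, by (17) and Lemma 1(a). With the same choice of $r$, (16) yields

$$
\begin{aligned}
E\sup_H\{Y_n-\eta(R_n+M_n)\}_+&\le C_\eta\sum_{r\ge M_n}r\Big\{\frac{s(b^*)}r+\sqrt{M_n}\min(1,r^{-1/2})\Big\}^3\\
&\le C_\eta\{s(b^*)^3M_n^{-2}+M_n^{3/2}\}=o(M_n).
\end{aligned}
$$

So the expectation in (b) is at most $\{\eta+o(1)\}M_n$. It is nonincreasing in $\eta$, and the bound holds for every $\eta>0$. Hence it is $o(M_n)$. ■

Lemma 3 leaves an error of order $\delta^2$, which matters only for very small bandwidths.

**Lemma 4.** *For every $\eta>0$, almost surely, $|Z_1|+|Z_2|+|Z_4|+|Z_5(b)-Z_5(b^*)|=o(\delta)$ uniformly on $\{\delta\ge\eta\}$.*

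*Proof.* Let $|F|\le CW_z$. Decouple as in Lemma 2 and apply the von Bahr–Esseen inequality twice. This gives
$$E|U_N(F)/\delta_N(z)|^{3/2}\le C\delta_N(z)^{-1/2}\gamma_z.$$
By (18) with $\ell=1$ and Doob's inequality, the same bound holds for the supremum of $(|Z_1|+|Z_2|)/\delta$ over $b\in H_z$ and $N/2<n\le N$. By Lemma 1(e), these bounds are summable over all pairs $(z,N)$ with $\delta_N(z)\ge c\eta$. This settles $Z_1$ and $Z_2$.

For every fixed $\Lambda$, the linear terms are $o(1)$ on $\{\delta\le\Lambda\}$, by Lemma 3(a). On $\{\delta>\Lambda\}$, their ratio to $\delta$ is at most $C(P_n+P)f^\#/\Lambda$. Use the strong law of large numbers and let $\Lambda\to\infty$. ■

We can now prove the theorem. If $\delta(b_n)\to0$, then (14), (15) and Lemma 3(a) give $ISE-MISE=o(MISE)$ at $b_n$. On $\{\delta\ge\eta\}$, Lemma 4 gives, uniformly and for large $n$,

$$
ISE=MISE+Z_3+o(\delta)=\beta^2+n^{-1}P_nv_b+o(\delta)\ge c\delta.\tag{19}
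$$

The last inequality holds because a positive fraction of the sample lies in a fixed compact subset of $S$. Since $M_n\to0$, part (a) follows.

If $\int V<\infty$, the functions $[b]^{1/2}v_b$ depend continuously on $b\in[0,1]^d$ and have an integrable envelope, by (8). The uniform strong law of large numbers gives $\sup_H|Z_3|/\delta\to0$. With (14), (19) and part (a), this proves uniform convergence.

If $\int V=\infty$, fix $n$ and let $b\to0$. Then $[b]^{1/2}MISE(b)\to\infty$ by Fatou's lemma, while $[b]^{1/2}ISE(b)$ stays bounded. So the supremum in (b) is at least 1. ■

### Proof of Theorem 3

Hoeffding's decomposition reads

$$
n^{-2}\sum_{i\ne j}K_b(X_i,X_j)=Z_1+(1-n^{-1})(Z_5+P_nK_b^*f).\tag{20}
$$

Since $\langle\hat f_b,f\rangle=P_nK_b^*f$, it follows that
$$ISE=CV_\kappa-\kappa\delta^2+\|f\|^2+2Z_1+2(1-n^{-1})Z_5-2n^{-1}P_nK_b^*f.$$
Write $\hat b=\hat b_\kappa$. From $CV_\kappa(\hat b)\le CV_\kappa(b^*)$ we obtain

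$$
ISE(\hat b)\le\{ISE+\kappa\delta^2-2Z_1+2s\}(b^*)+\{2Z_1-\kappa\delta^2\}(\hat b)+2|Z_5(\hat b)-Z_5(b^*)|.\tag{21}
$$

By Theorem 2(a) and Lemma 3(a), the first term on the right is almost surely $\{1+o(1)\}M_n$.

Suppose that $\delta(\hat b)\ge\eta$ along a subsequence. Then (19), (21) and Lemma 4 give $c\delta(\hat b)\le o(\delta(\hat b))$, which is impossible. Thus $\delta(\hat b)\to0$ almost surely. Theorem 2(a), Lemma 3(a) and (21) now give
$$\{1+o(1)\}MISE(\hat b)=ISE(\hat b)\le\{1+o(1)\}M_n+o(MISE(\hat b)).$$
Since $MISE(\hat b)\ge M_n$ and $\inf_H ISE\sim M_n$, the three limits follow. ■

### Proof of Theorem 4

**Part (a).** Constants may now depend on $\kappa$. Fix $L$ with $4C_0L^{-1/2}\le\kappa-4$. For a small $\eta>0$, put $\Xi=\sup_H(Y_n-\eta R_n)_+$. By Lemma 3(b), $E\Xi=o(M_n)$.

If $\delta(b)\le\eta$, then $Z_1\le C_0\eta R_n+Y_n$.

Suppose next that $\delta(b)>\eta$ and $b\in H_z$, so that $\delta(z)\ge c\eta$. Let $m_z$ be the number of observations in $S(Lz)$. The kernel $F=K_b-K_b^L$ satisfies $0\le F\le1/[b]$, and $\bar F\le F+EF(X_1,X_2)$. Hence

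$$
Z_1\le Z_0+\delta^2m_z(m_z-1)+C\varepsilon(z)^2.
$$

By Lemma 1(c) and (14), the sum of $\varepsilon(z)^2$ over $\delta(z)\ge c\eta$ is at most $C_\eta M_n$. In particular, $C\varepsilon(z)^2\le\eta^2\le\eta R_n(b)$ for large $n$.

For integers $m\ge0$ we have $m(m-1)\le2+m(m-1)(m-2)$. Put
$$\Xi'=\sum_{\delta(z)\ge c\eta}\delta(z)^2m_z(m_z-1)(m_z-2).$$
Since $nP(S(Lz))\le L^d\varepsilon(z)/\delta(z)$, we get
$$E\Xi'\le C_\eta\sum_{\delta(z)\ge c\eta}\varepsilon(z)^3\le C_\eta M_n^{3/2}.$$

Combining the two cases, for large $n$ and all $b\in H$,

$$
2Z_1-\kappa\delta^2+2|Z_5(b)-Z_5(b^*)|\le-\tfrac12(\kappa-4)\delta^2+C\eta R_n+C(\Xi+\Xi').\tag{22}
$$

By (14) and (15), $R_n\le C(ISE+\delta^2+Y_n+s)$. Since $Y_n\le\eta R_n+\Xi$ and $s=o(R_n)$, this gives $R_n\le C(ISE+\delta^2+\Xi)$ for small $\eta$ and large $n$. Here and in (22), $C$ does not depend on $\eta$.

Insert these bounds in (21). For small $\eta$, the coefficient of $\delta(\hat b)^2$ is negative, so
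$$(1-C\eta)ISE(\hat b)\le\{ISE+\kappa\delta^2-2Z_1+2s\}(b^*)+C(\Xi+\Xi').$$
Because $EZ_1(b^*)=0$, the right side has mean $\{1+o(1)\}M_n$. Letting $\eta\to0$ gives $\limsup E\,ISE(\hat b)/M_n\le1$. The lower bound follows from Theorem 3 and Fatou's lemma.

**Part (b).** Constants now depend only on $d$. Let $\Lambda\ge1$ be chosen later. For increasing integers $n_i$, put $\ell_0=1$ and $\ell_i=(\Lambda n_i)^{-2/d}$, and require $\ell_i\le\ell_{i-1}/4$. Let $f$ be the mixture of the uniform densities on the cubes $A_i=[\ell_i,2\ell_i]^d$, with weights
$$p_i=2^{-i}\ell_i^{d/2}=2^{-i}/(\Lambda n_i)\quad(i\ge1),\qquad p_0=1-\sum_{i\ge1}p_i\ge\tfrac23.$$
The $i$th component has norm at most $2^{-i}$. So $\|f\|^2\le4/3$, and also $E[X_1]^{-1/2}\le2$.

We choose the $n_i$ recursively. Given $\ell_0,\dots,\ell_{i-1}$, take $b$ with $\|K_b1_{A_j}-1_{A_j}\|\le2^{-i}\|1_{A_j}\|$ for all $j<i$. Then $\beta(b)\le6\cdot2^{-i}$, whatever the later choices. Take $n_i$ so large that $\delta_{n_i}(b)\le4^{-i}$. By (8) and (11), $M_{n_i}\le C4^{-i}$.

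Let $n=n_i$ with $i$ large. The probability that exactly two observations lie in $A_i$ is at least $c\Lambda^{-2}4^{-i}$. Condition on this event, and label these two observations $X_1,X_2$. The law of the others is within total variation distance $np_i\to0$ of an independent sample from $f$.

For a fixed $T$, let $b^\dagger=(T\ell_i,\dots,T\ell_i)$ and $\delta^\dagger=\delta(b^\dagger)=\Lambda T^{-d/2}$. With conditional probability tending to one, the following three statements hold.

First, at least $n/2$ observations lie in $A_0$. So $\|\hat f_b\|^2\ge n^{-1}P_nv_b\ge c\delta(b)$ on $H$. Hence there is $\Lambda_1$, depending only on $d$, such that $ISE(b)\ge1$ whenever $\delta(b)>\Lambda_1$.

Second, $CV_\kappa\ge-C_2$ on $\{\delta\le\Lambda_1\}$, with $C_2$ depending only on $d$. To see this, split $n^{-2}\sum_{j\ne l}K_b(X_j,X_l)$ into three parts.

- The terms involving both $X_1$ and $X_2$ contribute at most $2\Lambda_1^2$.
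- By (6), the terms involving just one of them contribute at most $C\Lambda_1n^{-1}\sum_{j\ge3}[X_j]^{-1/2}\le3C\Lambda_1$.
- By (20), Lemma 3(a) and the bound $W_bf\le Cf^\#$, the other terms contribute at most $C(1+\Lambda_1^2)$.

Third, $\|n^{-1}\sum_{j\ge3}K_{b^\dagger}(\cdot,X_j)\|^2\le C(1+\delta^\dagger)$, by Theorem 2(b), (8) and (11).

As $T\to\infty$, we have $v(t)\to0$ and $k(x,t)\to1$ uniformly for $x,t\in[1/T,2/T]$. So there is $\omega=\omega(T)\to0$ such that $[b^\dagger]v_{b^\dagger}\le\omega^2$ on $A_i$ and $[b^\dagger]K_{b^\dagger}\ge1-\omega$ on $A_i\times A_i$. With the third statement, this gives

$$
CV_\kappa(b^\dagger)\le(\kappa-4+4\omega+8\omega^2)(\delta^\dagger)^2+C(1+\delta^\dagger).
$$

Choose $T$ so that the first coefficient is negative, and then $\Lambda$ so that the right side is below $-C_2$. These choices depend only on $d$ and $\kappa$, so they can be made before $f$ is constructed. They force $\delta(\hat b_\kappa)>\Lambda_1$, and hence $ISE(\hat b_\kappa)\ge1$.

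Thus $P\{ISE(\hat b_\kappa)\ge1\}\ge c\Lambda^{-2}M_n$ for $n=n_i$ and large $i$. Finally,

$$
\frac{E\,ISE(\hat b_\kappa)}{M_n}\ge E\min\Big\{\frac{ISE(\hat b_\kappa)}{M_n},1\Big\}+\Big(\frac1{M_n}-1\Big)P\{ISE(\hat b_\kappa)\ge1\}.
$$

By Theorem 3, the lower limit of the right side along $n_i$ is at least $1+c\Lambda^{-2}$. ■

### Proof of Proposition 1

Fix $n\ge2$. Choose compact sets $A,A'\subset S$ of positive probability with $\max_A[x]\le(5n)^{-4}\min_{A'}[x]$. Constants may depend on $n$, $A$ and $A'$. Consider samples with $X_1,X_2\in A$ and all other observations in $A'$. Put $\rho=|X_1-X_2|$ and $b=(h,\dots,h)$, where $h=T\rho^2$.

On compact sets $J(x,t)\le C(x-t)^2$. So (5) shows that, uniformly as $\rho\to0$, both $K_b(X_1,X_2)$ and $K_b(X_2,X_1)$ are at least
$$\{e^{-C/T}+o(1)\}(2\pi h)^{-d/2}[X_1]^{-1/2}.$$
By (8) and $n\|\hat f_b\|\le\sum_iv_b(X_i)^{1/2}$,

$$
n^2CV_0(b)\le(4\pi h)^{-d/2}[X_1]^{-1/2}\big\{(11/5)^2-4\cdot2^{d/2}e^{-C/T}+o(1)\big\}.
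$$

For a large fixed $T$, the expression in braces has a negative limit. Hence $CV_0(\hat b_0)\le-c\rho^{-d}$ for small $\rho$.

On the other hand, for these samples and every $b\in H$, (6) gives $CV_0(b)\ge-C[b]^{-1/2}$, and $\|\hat f_b\|^2\ge n^{-2}v_b(X_1)\ge c[b]^{-1/2}$. It follows that $ISE(\hat b_0)\ge c\rho^{-d}$ for small $\rho$.

On the event $\{X_1,X_2\in A\}$, the vector $X_1-X_2$ has the subprobability density $y\mapsto\int(f1_A)(x+y)(f1_A)(x)dx$. By A1 this function is continuous, and it is positive at zero. Since $|y|^{-d}$ is not integrable near zero, $E\,ISE(\hat b_0)=\infty$. ■
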